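\documentclass[a4paper,conference,onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}[mytheorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Integers}{\mathbb{Z}}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\Kink}{\mathcal{K}}
\newcommand{\Smooth}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Szeg\H{o} Asymptotics with Sharp Remainder and the Capacity of
Ergodic Doubly--Dispersive Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity of the time--continuous doubly--dispersive Gaussian channel, known at
both ends, when its variation in time is periodic, almost periodic or ergodic and its correlation
kernel has finite mean energy per unit time. Neither smoothness nor finite delay is needed. The
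capacity is given by water--filling on the density of states. We prove a Szeg\H{o} formula for mean
traces which admits the non--differentiable water--filling functions. It has a sharp error bound,
a second term if the delay profile has a finite second moment, and a remainder of optimal order if
the fourth moment is finite. We also examine Jung's formula, which applies water--filling to the
symbol of a periodic channel. Its hypothesis of a real Kohn--Nirenberg symbol forces time invariance.
For finite delay its Weyl version fails at all small powers whenever the symbol is $C^2$, vanishes
at infinite frequency and has only non--degenerate global maxima.
\end{abstract}

\section{Introduction}
Holsinger and Gallager \cite{Holsinger,Gallager} computed the capacity of a time--invariant filter
with additive Gaussian noise by confining the input to an interval of length $\alpha$. This produces
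parallel channels whose gains are the eigenvalues of a section of the correlation operator $L=H^*H$.
Let $I_\alpha(S)$ be their capacity per unit time at power $S$. By the Kac--Murdock--Szeg\H{o}
theorem \cite{KMS} it converges, as $\alpha\to\infty$, to the value of water--filling on the
symbol $\sigma(\omega)$ of $L$.

For a doubly--dispersive channel the symbol $\sigma(x,\omega)$ also depends on the time $x$.
Jung \cite{Jung11,Jung18} stated that for symbols of period one
\begin{equation}
   \lim_{\alpha\to\infty}I_\alpha(S)=\int_0^1\!\!\int_\Reals\log\max\{1,B\sigma(x,\omega)\}\,d\omega\,dx,
   \label{eq:symbolformula}
\end{equation}
where the water level $B$ is fixed by $S$. He assumes finite delay and a smooth, real
Kohn--Nirenberg symbol, and remarks that the Weyl symbol can be used to avoid the reality assumption.
No rate is given for \eqref{eq:symbolformula}. His stability theorem \cite[Theorem~1]{Jung11},
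based on \cite{LaptevSafarov}, has the error $\Order(\log\alpha/\alpha)$, but it needs test
functions with bounded second derivative, whereas the rate and power functions of water--filling
have a kink. Infinite delay and almost periodic channels are left open there.

Other work relates mutual information to the symbol approximately \cite{FarrellStrohmer}, or in a
limit in which the symbol is dilated and the channel itself changes \cite{Hammerich}. In discrete
time, periodic channels of finite memory reduce to multivariate time--invariant ones
\cite{BrandenburgWyner,ShlezingerDabora}, and the mutual information of ergodic channels has been
expressed through the density of states \cite{Hachem}. Two--term trace formulas are known for block
Toeplitz matrices with analytic test functions \cite{Widom}, and for bounded ergodic operators with
rapidly decaying kernels and smooth test functions \cite{Dietlein}. Non--smooth test functions have
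been treated for Wiener--Hopf operators with smooth symbols \cite{LSS} and for spectral projections
of periodic Schr\"odinger operators \cite{PfirschSobolev}. None of these trace formulas applies to a
test function with a kink and a general time--varying kernel.

\subsection{Main Results}
We consider channels which are stationary and ergodic under integer time shifts; a periodic channel
is the deterministic case. Let $\psi_n$ be the mean energy of the kernel of $L$ at delay
$n\in\Integers$, defined in \eqref{eq:profile}, and put
\begin{equation}
   \mu_j=\sum_n|n|^j\psi_n,\qquad M_j(\alpha)=\sum_n\min\{1,|n|/\alpha\}^j\,\psi_n .
   \label{eq:moments}
\end{equation}
The standing assumption is $0<\mu_0<\infty$. It implies $M_1(\alpha),M_2(\alpha)\to0$. The length
$\alpha$ is always a positive integer.

\emph{1) Trace formula.} Let $\nu_\alpha$ be the mean eigenvalue distribution per unit time of the
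section of length $\alpha$. It converges to a measure $\nu$, the density of states. For test
functions $f$ whose second derivative is a measure with
$\norm{f}_\Kink=\int\lambda^{-1}|f''|(d\lambda)<\infty$ (see \eqref{eq:testfunctions}) we prove
\begin{align}
   |\nu_\alpha(f)-\nu(f)|&\leq\norm{f}_\Kink\sqrt{\mu_0M_2(\alpha)},
   \label{eq:main:first}\\
   \Bigl|\nu_\alpha(f)-\nu(f)+\frac1\alpha\int\eta(\lambda)f''(d\lambda)\Bigr|
   &\leq\frac{5\sqrt{\mu_0\mu_4}}{\alpha^2}\norm{f}_\Kink\qquad\text{if }\mu_4<\infty,
   \label{eq:main:second}
\end{align}
with a function $\eta\geq0$ which depends only on the channel. The second term exists as soon as
$\mu_2<\infty$. Both bounds are optimal up to absolute constants, and no assumption is made on the
spectrum near the kinks of $f$ (Theorems~\ref{thm:stability} and~\ref{thm:second}).

\emph{2) Capacity.} Water--filling on $\nu$ gives the coding capacity $I(S)$, with strong converse.
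This holds for almost every realization of an ergodic channel, and for every realization of a periodic
or almost periodic one (Theorem~\ref{thm:coding}). Water--filling on $\nu_\alpha$, which for a periodic
channel is exactly $I_\alpha(S)$, approaches $I(S)$ with error $\Order(M_1(\alpha))$. If $\mu_2<\infty$,
in particular for finite delay, then
\begin{equation}
   I_\alpha(S)=I(S)-\frac{\kappa}{\alpha}+\Order(\alpha^{-2})
   \label{eq:main:capacity}
\end{equation}
with a constant $\kappa$ determined by $\eta$ and $S$ (Theorem~\ref{thm:waterfilling}).

\emph{3) The symbol formula.} For periodic channels $\nu$ is the eigenvalue distribution of a
matrix built from the symbol. This recovers \eqref{eq:symbolformula} under the hypotheses of
\cite{Jung11,Jung18}, but we show that these hypotheses admit only time--invariant channels. The
Weyl symbol does not repair this. For a periodic channel of finite delay, \eqref{eq:symbolformula} is
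false for all small $S$ if $\sigma$ is any real periodic $C^2$ function which vanishes at infinite
frequency and has a positive maximum attained only at non--degenerate points
(Theorem~\ref{thm:periodic}).

Section~\ref{sec:model} fixes the model and reduces the problem to one family of test functions.
Section~\ref{sec:trace} proves the trace formulas and their sharpness. Section~\ref{sec:capacity}
treats the capacity and the periodic case.

\section{System Model and Problem Statement}
\label{sec:model}
Signals are complex, logarithms are natural, $e(x)=\exp(i2\pi x)$ and $x_+=\max\{x,0\}$. For
operators, $\norm{\cdot}_p$ is the Schatten norm. We write $\nu(f)=\int f\,d\nu$. On $L_2(\Reals)$,
$\chi_n$ is the restriction to the cell $[n,n+1)$, $P=P_\alpha$ is the restriction to $[0,\alpha)$,
and $(Us)(x)=s(x-1)$.

\subsection{System Model}
Let $T$ be an invertible, measure preserving, ergodic map of a probability space $\Theta$, with
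expectation $\Mean$. A \emph{channel} is a family of linear maps $H=H^\theta$, $\theta\in\Theta$,
from the compactly supported functions in $L_2(\Reals)$ to $L_2(\Reals)$, such that each $H^\theta\chi_n$
is bounded and weakly measurable in $\theta$, and $H^{T\theta}=U^*H^\theta U$. The correlation
operator $L$ may be unbounded. We use it only through its blocks, and define the delay profile by
\begin{equation}
   L_{mn}=(H\chi_m)^*(H\chi_n),\qquad \psi_{m-n}=\Mean\norm{L_{mn}}_2^2 .
   \label{eq:profile}
\end{equation}
We assume $0<\mu_0<\infty$ throughout. Then $L$ has a kernel $k$, and
$\mu_0=\Mean\int_0^1\int_\Reals|k(x,y)|^2dy\,dx$. We speak of \emph{finite delay} if only finitely
many $\psi_n$ are nonzero.

The channel is \emph{periodic} if $\Theta$ is a point. The periodic correlation operators of
\cite{Jung11,Jung18} are covered by taking $H=L^{1/2}$. The channel is \emph{almost periodic} if $T$
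is an ergodic rotation of a compact metric abelian group with Haar measure, and
$\theta\mapsto H^\theta$ is bounded and continuous in the seminorm
$\sup_\alpha\alpha^{-1/4}\norm{HP_\alpha}_4$. An example is the multipath channel
\[
   (H^\theta s)(x)=\sum_{j=1}^Je(\theta_j+\zeta_jx)\,(g_j*s)(x),\qquad \hat g_j\in L_4,
\]
with arbitrary Doppler shifts $\zeta_j$. Here $\Theta$ is the closure of $\Integers\zeta$ in
$(\Reals/\Integers)^J$, and continuity follows from
$\norm{(g*\cdot)P}_4\leq\alpha^{1/4}\norm{\hat g}_{L_4}$ \cite[Theorem~4.1]{Simon}.

A code of length $\alpha$ is a finite set of signals $s$ supported in $[0,\alpha)$, each of energy at most
$\alpha S$. One of them is sent, and $Hs$ is received in white circular Gaussian noise of unit density.
Both ends know $\theta$. The singular value decomposition of $HP$ turns this into parallel
channels whose gains are the eigenvalues $\lambda_k$ of
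\begin{equation}
   K_\alpha=(HP)^*(HP),\qquad \Mean\norm{K_\alpha}_2^2=\sum_n(\alpha-|n|)_+\psi_n=\alpha\,(\mu_0-M_1(\alpha)).
   \label{eq:section}
\end{equation}
We put $\nu_\alpha^\theta=\alpha^{-1}\sum_{\lambda_k>0}\delta_{\lambda_k}$ and
$\nu_\alpha=\Mean\,\nu_\alpha^\theta$.

We recall water--filling for a nonzero measure $\nu$ on $(0,\infty)$ which integrates
$(x-\lambda)_+$ for all $\lambda>0$. Let $r(x)=\log x$ and $p(x)=1-1/x$ for $x\geq1$, let both vanish
for $x<1$, and put $q=r-p$. Write $f_b(x)=f(bx)$. The water level is the unique $B>0$ with
$B\,\nu(p_B)=S$. For $t\geq0$ we have $\log(1+xt)\leq q(bx)+t/b$, with equality at $t=(b-1/x)_+$.
Therefore
\begin{equation}
   I(S):=\nu(r_B)=\max_{t(\cdot)\geq0,\ \nu(t)\leq S}\int\log(1+x\,t(x))\,\nu(dx)
   =\min_{b>0}\Bigl(\frac Sb+\nu(q_b)\Bigr),
   \label{eq:waterfilling}
\end{equation}
and the minimum is attained at $b=B$. The same quantities for $\nu_\alpha^\theta$ and $\nu_\alpha$
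are denoted by $I_\alpha^\theta,B_\alpha^\theta$ and $I_\alpha,B_\alpha$. Thus $I_\alpha^\theta$ is the
Holsinger--Gallager quantity of one realization, while in $I_\alpha$ rate and power are averaged over
$\theta$. For periodic channels the two coincide.

\subsection{Problem Statement}
We need the asymptotics of $\nu_\alpha(f)$ for test functions of the form
\begin{equation}
   f(x)=\int_{(0,\infty)}(x-\lambda)_+\,f''(d\lambda).
   \label{eq:testfunctions}
\end{equation}
We write $f\in\Smooth$ if $f''$ is a bounded function, and $f\in\Kink$ if $f''$ is a measure with
$\norm{f}_\Kink=\int\lambda^{-1}|f''|(d\lambda)<\infty$. The functions $r_b$ and $p_b$ are not in
$\Smooth$, but $\norm{r_b}_\Kink=\frac32b^2$ and $\norm{p_b}_\Kink=\frac53b^2$. Their kinks cancel in
$q_b$, which lies in both classes:
\begin{equation}
   q_b''(\lambda)=\frac{2}{b\lambda^3}-\frac1{\lambda^2}\quad(\lambda>1/b),\qquad
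   -\frac{b^2}{27}\leq q_b''\leq b^2 .
   \label{eq:qsecond}
\end{equation}
By \eqref{eq:testfunctions} it suffices to study
\[
   \Phi_\alpha(\lambda)=\frac1\alpha\,\Mean\tr(K_\alpha-\lambda)_+,\qquad\lambda>0 .
\]
Estimates in $L_1(d\lambda)$ give results for $\Smooth$, and uniform estimates with weight $\lambda$
give results for $\Kink$.

\section{Asymptotic Trace Formulas}
\label{sec:trace}
We use no symbol calculus and do not smooth $f$. Instead, $\Phi_\alpha$ is written as a maximum and
trial operators are cut and pasted with windows. Translates of one window give the first term
(Section~\ref{sec:stability}). For the second term we split a section into two tapered halves and
insert a long window between them (Section~\ref{sec:second}). The cutting is a form of IMS
localization \cite{CFKS}, and the use of superadditivity for densities of states goes back at least to
\cite{KirschMartinelli}.

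\subsection{Stability of Interval Sections}
\label{sec:stability}
\begin{mytheorem}
   \label{thm:stability}
   There is a measure $\nu$ on $(0,\infty)$ with $\nu(x^2)=\mu_0$ such that
   $\Phi(\lambda):=\nu((x-\lambda)_+)=\lim_\alpha\Phi_\alpha(\lambda)$ for all $\lambda>0$. The
   function $\eta_\alpha=\alpha(\Phi-\Phi_\alpha)$ satisfies
   \begin{equation}
      0\leq\lambda\,\eta_\alpha(\lambda)\leq\alpha\sqrt{\mu_0M_2(\alpha)},\qquad
      \int_0^\infty\eta_\alpha\,d\lambda=\frac\alpha2M_1(\alpha).
      \label{eq:eta}
   \end{equation}
   Consequently \eqref{eq:main:first} holds for $f\in\Kink$, and
   $|\nu_\alpha(f)-\nu(f)|\leq\frac12\norm{f''}_{L_\infty}M_1(\alpha)$ for $f\in\Smooth$.
\end{mytheorem}
The bound for $\Smooth$ is an averaged form of the Laptev--Safarov inequality \cite{LaptevSafarov}.
The hypothesis of \cite[Theorem~1]{Jung11} implies
\begin{equation}
   \sum_{|n|>t}\psi_n\leq c/t\qquad(t=1,2,\dots),
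   \label{eq:tail}
\end{equation}
and hence $M_1=\Order(\log\alpha/\alpha)$ and $M_2=\Order(1/\alpha)$. So we recover the rate found
there for $\Smooth$, and obtain the rate $\alpha^{-1/2}$ for $r$ and $p$.

For a Hilbert--Schmidt operator $K\geq0$ and $\lambda>0$ we have
\begin{equation}
   \tr(K-\lambda)_+=\max\{\tr\Gamma(K-\lambda):\ 0\leq\Gamma\leq1,\ \Gamma\text{ of finite rank}\}.
   \label{eq:variational}
\end{equation}
The maximum is attained at the spectral projection $\Pi_\lambda$ of $K$ for $(\lambda,\infty)$, and
$\norm{\Pi_\lambda}_2\leq\norm{K}_2/\lambda$. Using $\Pi_\lambda$ as a trial operator for a second
such operator $\tilde K$ gives
\begin{equation}
   \tr(K-\lambda)_+-\tr(\tilde K-\lambda)_+\leq\tr\Pi_\lambda(K-\tilde K)
   \leq\lambda^{-1}\norm{K}_2\norm{K-\tilde K}_2 .
   \label{eq:lipschitz}
\end{equation}

A \emph{window} is a finitely supported function $w:\Integers\to[0,\infty)$. We identify it with
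$\sum_nw(n)\chi_n$ and write $\norm{w}^2=\sum_nw(n)^2$. Let $1_\alpha$ be the indicator of
$\{0,\dots,\alpha-1\}$. Define, as functions of $\lambda$,
\[
   F^\theta(w)=\sup\{\tr\Gamma(L-\lambda):\ 0\leq\Gamma\leq w^2,\ \Gamma\text{ of finite rank}\},
   \qquad F(w)=\Mean F^\theta(w).
\]
Only finitely many blocks of $L$ enter. The quantity $F(w)$ is nonnegative, increasing in $w$,
homogeneous of degree two and invariant under translations of $w$, and
$F(1_\alpha)=\alpha\Phi_\alpha$. Adding trial operators shows that
\begin{equation}
   F^\theta(w)\geq\sum_iF^\theta(w_i)\qquad\text{if }w^2=\sum_iw_i^2 .
   \label{eq:superadditive}
\end{equation}
In particular $\alpha\Phi_\alpha$ is superadditive in $\alpha$. Since $(x-\lambda)_+\leq x^2/(4\lambda)$,
Fekete's lemma gives
\begin{equation}
   \Phi(\lambda):=\lim_\alpha\Phi_\alpha(\lambda)=\sup_\alpha\Phi_\alpha(\lambda)\leq\frac{\mu_0}{4\lambda}.
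   \label{eq:fekete}
\end{equation}
To treat both norms together, we write $D\prec d$ for a function $D$ on $(0,\infty)$ and a sequence
$d\geq0$ on $\Integers$ if
\[
   0\leq\lambda D(\lambda)\leq\Bigl(\mu_0\sum_nd(n)^2\psi_n\Bigr)^{1/2}\ \text{ for all }\lambda>0
   \qquad\text{and}\qquad\int_0^\infty D\,d\lambda\leq\sum_nd(n)\psi_n .
\]

\begin{mylemma}
   \label{lem:localization}
   Let finitely many windows satisfy $\sum_iw_i^2=1_\beta$, and suppose that
   \[
      c_{mn}:=\tfrac12\sum_i(w_i(m)-w_i(n))^2\leq c(m-n)\qquad(0\leq m,n<\beta)
   \]
   for a sequence $c\geq0$. Then $F(1_\beta)-\sum_iF(w_i)\prec\beta c$.
\end{mylemma}
\begin{proof}
   Let $K=K_\beta$ and $D^\theta=F^\theta(1_\beta)-\sum_iF^\theta(w_i)$. By
   \eqref{eq:superadditive}, $D^\theta\geq0$. Use $w_i\Pi_\lambda w_i$ as a trial operator for $w_i$.
   The sum of these operators has the blocks $(1-c_{mn})\chi_m\Pi_\lambda\chi_n$, and it has the same
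   trace as $\Pi_\lambda$. Hence
   \[
      D^\theta(\lambda)\leq\tr(\Pi_\lambda K^c),\qquad K^c:=\sum_{0\leq m,n<\beta}c_{mn}L_{mn}.
   \]
   The right side is at most $\norm{K}_2\norm{K^c}_2/\lambda$. If $u_k$ are the eigenvectors of $K$,
   its integral over $\lambda$ is the absolutely convergent sum
   \[
      \sum_k\lambda_k\langle u_k,K^cu_k\rangle=\tr(KK^c)=\sum_{m,n}c_{mn}\norm{L_{mn}}_2^2 .
   \]
   Now take expectations. For the pointwise bound use the Cauchy--Schwarz inequality with
   $\Mean\norm{K}_2^2\leq\beta\mu_0$ and $\Mean\norm{K^c}_2^2\leq\beta\sum_nc(n)^2\psi_n$.
\end{proof}

\begin{mylemma}
   \label{lem:window}
   For every window $w$ we have $\norm{w}^2\Phi-F(w)\prec d_w$, where
   $d_w(n)=\frac12\sum_m(w(m+n)-w(m))^2$.
\end{mylemma}
\begin{proof}
   By homogeneity let $\norm{w}=1$. Lemma~\ref{lem:localization} applies to the windows
   $w_i=1_\beta\cdot w(\cdot-i)$, $i\in\Integers$, with $c=d_w$. As $\beta\to\infty$, there are
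   $\beta+\Order(1)$ complete translates of $w$ among them. There are $\Order(1)$ other nonzero
   windows, and these satisfy $0\leq F(w_i)\leq F(w)$. Thus
   $\beta^{-1}(F(1_\beta)-\sum_iF(w_i))\to\Phi-F(w)$ for each $\lambda$. The pointwise bounds pass to
   the limit, and so does the integral bound by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
   The function $\Phi$ in \eqref{eq:fekete} is convex and tends to zero at infinity. Hence
   $\Phi(\lambda)=\nu((x-\lambda)_+)$ for the measure $\nu=\Phi''$. For $w=1_\alpha$ we have
   $d_w(n)=\min\{|n|,\alpha\}$, so Lemma~\ref{lem:window} gives the first part of \eqref{eq:eta}. By
   \eqref{eq:section}, $\int\Phi_\alpha\,d\lambda=\frac12\nu_\alpha(x^2)=\frac12(\mu_0-M_1(\alpha))$.
   Along powers of two $\Phi_\alpha$ increases to $\Phi$, so $\int\Phi\,d\lambda=\mu_0/2$. This gives
   $\nu(x^2)=\mu_0$ and the second part of \eqref{eq:eta}. Finally, Fubini's theorem yields
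   \begin{equation}
      \alpha\,(\nu-\nu_\alpha)(f)=\int\eta_\alpha(\lambda)f''(d\lambda)\qquad(f\in\Kink\cup\Smooth),
      \label{eq:representation}
   \end{equation}
   and the remaining claims follow.
\end{proof}

\subsection{The Second Term}
\label{sec:second}
\begin{mytheorem}
   \label{thm:second}
   \begin{enumerate}
   \item[(a)] If $\mu_1<\infty$, then $\eta_\alpha$ converges in $L_1(0,\infty)$ to a function $\eta\geq0$.
   \item[(b)] If $\mu_2<\infty$, then $\norm{\eta_\alpha-\eta}_{L_1}\leq8\mu_2/\alpha$. Moreover the
      limit $\eta(\lambda)=\lim_\alpha\eta_\alpha(\lambda)$ exists for every $\lambda>0$, and
      $\lambda\,\eta(\lambda)\leq\sqrt{\mu_0\mu_2}$.
   \item[(c)] If $\mu_4<\infty$, then
      $\lambda|\eta_\alpha(\lambda)-\eta(\lambda)|\leq5\sqrt{\mu_0\mu_4}/\alpha$ for every $\lambda>0$.
   \end{enumerate}
   Thus $\nu_\alpha(f)=\nu(f)-\alpha^{-1}\int\eta(\lambda)f''(d\lambda)+o(1/\alpha)$ holds for
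   $f\in\Smooth$ if $\mu_1<\infty$, and for $f\in\Kink$ if $\mu_2<\infty$. The remainder is
   $\Order(\alpha^{-2})$ if $\mu_2<\infty$ and $\mu_4<\infty$, respectively, and
   \eqref{eq:main:second} holds.
\end{mytheorem}
\begin{proof}
   Put $\varphi=\pi/(2\alpha)$. Let $u(m)=\cos(\varphi m)$ and $v(m)=\sin(\varphi m)$ for
   $0\leq m<\alpha$, and let both vanish elsewhere, so that $u^2+v^2=1_\alpha$. For
   $\beta\geq2\alpha$ let $\tilde v=v(\cdot-\beta+\alpha)$ and define the window $w$ by
   $u^2+w^2+\tilde v^2=1_\beta$. It rises from $0$ to $1$ like a sine on $[0,\alpha]$, equals $1$ on
   $[\alpha,\beta-\alpha]$, and falls to $0$ like a cosine on $[\beta-\alpha,\beta]$. Also
   $\norm{w}^2=\beta-\alpha$. Consider the three nonnegative functions
   \begin{align*}
      G&=(\beta-\alpha)\Phi-F(w),\\
      D&=F(1_\alpha)-F(u)-F(v),\\
      D'&=F(1_\beta)-F(u)-F(w)-F(\tilde v).
   \end{align*}
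   Since $F(\tilde v)=F(v)$, the contributions of the two sharp edges cancel, and
   \begin{equation}
      \eta_\beta-\eta_\alpha=G+D-D' .
      \label{eq:surgery}
   \end{equation}

   Let $\rho_\alpha(n)=\min\{|n|,n^2/\alpha\}$. The window $w$ has $2\alpha$ nonzero increments, each
   of size at most $\varphi$. The triangle inequality in $\ell_2$ gives
   $d_w(n)\leq\alpha\varphi^2n^2=\pi^2n^2/(4\alpha)$. Since $0\leq w\leq1$ and $w$ has total variation
   $2$, also $d_w(n)\leq|n|$. By Lemma~\ref{lem:window}, $G\prec\frac52\rho_\alpha$. For the pair
   $u,v$ we have $c_{mn}=1-\cos(\varphi(m-n))\leq\pi^2(m-n)^2/(8\alpha^2)$, and only $|m-n|<\alpha$
   occurs. By Lemma~\ref{lem:localization}, $D\prec\frac54\rho_\alpha$. Dropping $D'$ in
   \eqref{eq:surgery} we obtain, for all $\beta\geq2\alpha$,
   \begin{equation}
      \int_0^\infty(\eta_\beta-\eta_\alpha)_+\,d\lambda\leq4\sum_n\rho_\alpha(n)\psi_n,\qquad
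      \lambda(\eta_\beta-\eta_\alpha)\leq4\Bigl(\mu_0\sum_n\rho_\alpha(n)^2\psi_n\Bigr)^{1/2}.
      \label{eq:almostmonotone}
   \end{equation}

   (a) By \eqref{eq:eta}, $\int\eta_\alpha=\frac12\sum_n\min\{|n|,\alpha\}\psi_n$ is nondecreasing in
   $\alpha$. So the negative part of $\eta_\beta-\eta_\alpha$ has no larger integral than the positive
   part, and
   \begin{equation}
      \norm{\eta_\beta-\eta_\alpha}_{L_1}\leq8\sum_n\rho_\alpha(n)\psi_n\qquad(\beta\geq2\alpha).
      \label{eq:cauchy}
   \end{equation}
   If $\mu_1<\infty$, the right side tends to zero by dominated convergence. Comparing two large
   values of $\alpha$ with a common $\beta$ shows that $(\eta_\alpha)$ is a Cauchy sequence.

   (b) Let $\beta\to\infty$ in \eqref{eq:cauchy} and use $\rho_\alpha(n)\leq n^2/\alpha$ to get the
   $L_1$ bound. Since $\rho_\alpha(n)^2\leq n^2$, the second bound in \eqref{eq:almostmonotone} tends to
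   zero as $\alpha\to\infty$. Hence
   $\limsup_\beta\eta_\beta(\lambda)\leq\liminf_\alpha\eta_\alpha(\lambda)$, and the limit exists.
   By \eqref{eq:eta}, $\lambda\eta_\alpha\leq\sqrt{\mu_0\mu_2}$ for all $\alpha$.

   (c) From \eqref{eq:almostmonotone} we get $\lambda(\eta-\eta_\alpha)\leq4\sqrt{\mu_0\mu_4}/\alpha$.
   For the other direction take $\beta=2\alpha$. On $\{0,\dots,2\alpha-1\}$ the unit vector
   $(u,w,\tilde v)(m)$ moves in steps of length at most $\varphi$. So Lemma~\ref{lem:localization}
   applies with $c(n)=\varphi^2n^2/2$ and gives $D'\prec\frac52n^2/\alpha$. By \eqref{eq:surgery},
   \[
      \lambda(\eta_\alpha-\eta_{2\alpha})\leq\lambda D'\leq\tfrac52\sqrt{\mu_0\mu_4}/\alpha .
   \]
   Summing over $\alpha,2\alpha,4\alpha,\dots$ gives
   $\lambda(\eta_\alpha-\eta)\leq5\sqrt{\mu_0\mu_4}/\alpha$.

   The statements on $\nu_\alpha(f)$ follow from \eqref{eq:representation}. For $f\in\Kink$ and
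   $\mu_2<\infty$ one uses dominated convergence with the majorant $\sqrt{\mu_0\mu_2}/\lambda$.
\end{proof}

\subsection{Sharpness}
\label{sec:sharpness}
By \eqref{eq:eta}, the bound for $\Smooth$ in Theorem~\ref{thm:stability} is an equality for
$f(x)=x^2$, and $\mu_1<\infty$ is necessary in Theorem~\ref{thm:second}(a). For $\Kink$ we give two
periodic examples of finite delay, with $H=L^{1/2}$.

\emph{The first term:} Fix $\alpha$ and integers $N_s\geq0$, $s\geq1$, with $0<N=\sum_sN_s<\infty$.
Choose $2N$ orthonormal pulses in $L_2[0,1)$, group them in pairs, and assign $N_s$ pairs to the
delay $s$. For such a pair $(g,g')$ and each $n\in\Integers$, let $L$ act on the span of $U^ng$ and
$U^{n+s}g'$ by
\[
   \begin{pmatrix}1&a_s\\a_s&1\end{pmatrix},\qquad a_s=\frac{\epsilon}{\min\{s,\alpha\}},
\]
where $\epsilon>0$ is such that $a_s\leq1$ whenever $N_s>0$. Let $L$ vanish on the orthogonal
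complement. The section $K_\beta$ contains $N_s(\beta-s)_+$ complete blocks of delay $s$, and its other
eigenvalues are $0$ or $1$. Hence
\[
   \eta_\alpha(1)=\sum_sN_s\min\{s,\alpha\}a_s=\epsilon N .
\]
Also $\psi_0=2N$ and $\psi_{\pm s}=N_sa_s^2$, so $\mu_0\leq4N$ and $\alpha^2M_2(\alpha)=2\epsilon^2N$.
Therefore \eqref{eq:main:first} is attained up to the factor $\sqrt8$ by $f(x)=(x-1)_+$, for every
$\alpha$ and every choice of the $N_s$.

A single pair with $s=\alpha$ and $a_s=\alpha^{-1/2}$ satisfies \eqref{eq:tail} with $c=2$, and
$(\nu-\nu_\alpha)(r)=\log(1+\alpha^{-1/2})$. So $\alpha^{-1/2}$ is the exact worst--case order for $r$
among channels with $\mu_0\leq4$ which obey \eqref{eq:tail} with $c=2$. The uniform rate
$\log\alpha/\alpha$ does not extend to this function.

\emph{The remainder:} Take one normalized pulse $g$ and let $LU^ng=U^{n-1}g+2U^ng+U^{n+1}g$, with $L=0$ on the
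orthogonal complement. The nonzero eigenvalues of $K_\alpha$ are $2+2\cos(2ky)$, $1\leq k\leq\alpha$,
where $y=\pi/(2\alpha+2)$. Summing cosines, $\tr(K_\alpha-2)_+$ equals $1/\sin y-1$ for even $\alpha$
and $\cot y-1$ for odd $\alpha$. Thus
\[
   \eta_\alpha(2)=1-\frac2\pi+\frac{c_\alpha}{\alpha}+\Order(\alpha^{-2}),\qquad
   c_\alpha=\begin{cases}-\pi/12,&\alpha\text{ even},\\ \pi/6,&\alpha\text{ odd}.\end{cases}
\]
The order $\alpha^{-2}$ in \eqref{eq:main:second} is therefore optimal, and in general there is no
third term with a constant coefficient.

\section{Capacity Formulas}
\label{sec:capacity}
From now on $I(S)$ and $B$ are given by \eqref{eq:waterfilling} for the measure $\nu$ of
Theorem~\ref{thm:stability}.

\subsection{Convergence of Water--Filling}
\begin{mytheorem}
   \label{thm:waterfilling}
   For all $S>0$ and all $\alpha$,
   \begin{equation}
      \Bigl|\frac1{B_\alpha}-\frac1B\Bigr|\leq\frac{5B^2}{3S}\sqrt{\mu_0M_2(\alpha)},\qquad
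      -\frac{B^2}{54}M_1(\alpha)\leq I(S)-I_\alpha(S)\leq\frac{B_\alpha^2}{2}M_1(\alpha).
      \label{eq:rates}
   \end{equation}
   If $\mu_1<\infty$, then $\alpha(I(S)-I_\alpha(S))\to\kappa:=\int q_B''\,\eta\,d\lambda$. If
   $\mu_2<\infty$, then \eqref{eq:main:capacity} holds.
\end{mytheorem}
\begin{proof}
   We have $S/B=\nu(p_B)$ and $S/B_\alpha=\nu_\alpha(p_{B_\alpha})$. Since $p_b$ is nondecreasing in
   $b$, the number $S/B_\alpha$ lies between $\nu(p_B)$ and $\nu_\alpha(p_B)$. Now
   \eqref{eq:main:first} gives the first bound, and in particular $B_\alpha\to B$.

   Insert $b=B$ into the minimum \eqref{eq:waterfilling} for $I_\alpha$, and $b=B_\alpha$ into that for
   $I$. This gives
   \begin{equation}
      (\nu-\nu_\alpha)(q_B)\leq I(S)-I_\alpha(S)\leq(\nu-\nu_\alpha)(q_{B_\alpha}).
      \label{eq:sandwich}
   \end{equation}
   The second bound follows from \eqref{eq:qsecond}, \eqref{eq:eta} and \eqref{eq:representation}.

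   Let $\mu_1<\infty$ and put
   $\kappa(b)=\int_{1/b}^\infty(2b^{-1}\lambda^{-3}-\lambda^{-2})\,\eta(\lambda)\,d\lambda$. This is a
   continuous function of $b$, and
   $|\alpha(\nu-\nu_\alpha)(q_b)-\kappa(b)|\leq b^2\norm{\eta_\alpha-\eta}_{L_1}$. With
   \eqref{eq:sandwich} and Theorem~\ref{thm:second}(a) we obtain the limit. If $\mu_2<\infty$, then
   $\lambda\eta$ is bounded, so $\kappa(b)$ is locally Lipschitz. Moreover $B_\alpha-B$ and
   $\norm{\eta_\alpha-\eta}_{L_1}$ are $\Order(1/\alpha)$, which proves \eqref{eq:main:capacity}.
\end{proof}

The order $M_1(\alpha)$ is attained by every ideal filter at moderate power. Let $L$ be the convolution whose
symbol is the indicator of a set of measure $W$, and let $S\leq W$. Then $\nu=W\delta_1$ (see
Theorem~\ref{thm:periodic}(a)) and $B=1+S/W\leq2$. The function $q(x)/x^2$ is nondecreasing on $[1,2]$,
because $xq'-2q=3(1-1/x)-2\log x$ is concave there and nonnegative at both ends. So
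$q_B(x)\leq q(B)x^2$ on $(0,1]$, which carries $\nu_\alpha$. By \eqref{eq:sandwich} and
\eqref{eq:section},
\[
   I(S)-I_\alpha(S)\geq q(B)\,(W-\nu_\alpha(x^2))=q(B)\,M_1(\alpha).
\]

\subsection{The Coding Theorem}
With infinite delay a guard interval does not capture the whole output. We therefore show that the
receiver may discard everything outside $[0,\alpha)$.

\begin{mytheorem}
   \label{thm:coding}
   The following holds for almost every $\theta$, and for every $\theta$ if the channel is periodic or
   almost periodic. For all $S>0$ and $\epsilon>0$, as $\alpha\to\infty$:
   \begin{enumerate}
   \item[(a)] $I_\alpha^\theta(S)\to I(S)$.
   \item[(b)] There are codes with at least $\exp(\alpha(I(S)-\epsilon))$ words whose error probability
      tends to zero, for a receiver which observes only $[0,\alpha)$.
   \item[(c)] For all codes with at least $\exp(\alpha(I(S)+\epsilon))$ words the average error
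      probability tends to one, even if the receiver observes all of $\Reals$.
   \end{enumerate}
\end{mytheorem}
\begin{proof}
   The gains seen by the restricted receiver are the eigenvalues of
   $K_\alpha'=(PHP)^*(PHP)\leq K_\alpha$. Put $X_\alpha=\alpha^{-1}\tr(K_\alpha-\lambda)_+$ and
   $X_\alpha'=\alpha^{-1}\tr(K_\alpha'-\lambda)_+\leq X_\alpha$.

   \emph{Step 1: almost sure convergence.} Kingman's theorem \cite{Kingman} states that if integrable
   $Y_\alpha$ satisfy $Y_{\alpha+\beta}\geq Y_\alpha+Y_\beta\circ T^\alpha$ with $T$ ergodic, and
   $\sup_\alpha\Mean Y_\alpha/\alpha$ is finite, then $Y_\alpha/\alpha$ converges almost surely to this
   supremum. By \eqref{eq:superadditive} it gives $X_\alpha\to\Phi(\lambda)$.

   Let $R$ be the projection onto the functions which are constant on the dyadic intervals of length
   $2^{-j}$. It commutes with $U$ and all $\chi_n$. The operator $R(K_\alpha-K_\alpha')R\geq0$ has trace
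   $\norm{(1-P)HRP}_2^2$, so \eqref{eq:variational} gives
   \begin{equation}
      \alpha X_\alpha'\geq\tr(RK_\alpha'R-\lambda)_+\geq\tr(RK_\alpha R-\lambda)_+-\norm{(1-P)HRP}_2^2 .
      \label{eq:leakage}
   \end{equation}
   Let $h_t(\theta)$ be the squared Hilbert--Schmidt norm of $H^\theta R\chi_0$ with the output
   restricted to $|x|\geq t$. Then $h_t\leq h_0\leq2^{j/2}\norm{L_{00}}_2$, so $\Mean h_t\to0$ as
   $t\to\infty$. The last term of \eqref{eq:leakage} equals
   $\sum_{0\leq n<\alpha}\norm{(1-P)HR\chi_n}_2^2$. For an integer $t$, the summands with
   $t\leq n\leq\alpha-t$ are at most $h_t(T^n\theta)$. At most $2t$ summands remain, and they are bounded by
   $h_0(T^n\theta)$, which is almost surely $o(\alpha)$. By Birkhoff's theorem the sum is at most
   $\alpha(\Mean h_t+o(1))$ for every $t$, hence it is $o(\alpha)$. Applying Kingman's theorem to $HR$, we get
   \[
      \liminf_\alpha X_\alpha'\geq\beta^{-1}\Mean\tr(RK_\beta R-\lambda)_+
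   \]
   almost surely, for all $\beta$ and $j$. As $j\to\infty$ the right side tends to $\Phi_\beta(\lambda)$,
   by \eqref{eq:lipschitz} and dominated convergence. Hence $X_\alpha'\to\Phi(\lambda)$ almost surely.

   Since $X_\alpha$ and $X_\alpha'$ are monotone in $\lambda$ and $\Phi$ is continuous, one null set
   serves for all $\lambda$. Birkhoff's theorem for $\sum_m\norm{L_{m0}}_2^2$ also gives
   $\sup_\alpha\norm{K_\alpha}_2^2/\alpha<\infty$ almost surely.

   \emph{Step 2: almost periodic channels.} Here $\norm{K_\alpha}_2=\norm{HP}_4^2\leq C\sqrt\alpha$ for
   all $\theta$. For $H=H^\theta$ and $\tilde H=H^{\tilde\theta}$, H\"older's inequality gives
   \[
      \norm{K_\alpha-\tilde K_\alpha}_2\leq(\norm{HP}_4+\norm{\tilde HP}_4)\,\norm{(H-\tilde H)P}_4,
   \]
   and the same bound holds for $K_\alpha'$. By \eqref{eq:lipschitz}, the families $(X_\alpha)$ and
   $(X_\alpha')$ are equicontinuous in $\theta$. A set of full Haar measure is dense. So the
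   conclusions of Step~1 hold for every $\theta$.

   \emph{Step 3: proof of (a).} Fix $\theta$ for which these conclusions hold. Since
   $X_\alpha(\lambda)\leq C/\lambda$, dominated convergence gives $\nu_\alpha^\theta(f)\to\nu(f)$ for all
   $f\in\Kink$. As in the proof of Theorem~\ref{thm:waterfilling}, this implies $B_\alpha^\theta\to B$. For
   small $\delta>0$ and large $\alpha$, the value $I_\alpha^\theta(S)$ therefore lies between
   $\nu_\alpha^\theta(r_{B-\delta})$ and $\nu_\alpha^\theta(r_{B+\delta})$. Let $\alpha\to\infty$ and then
   $\delta\to0$.

   \emph{Step 4: proof of (b).} The convex functions $X_\alpha'$ converge to $\Phi$, so their right
   derivatives converge wherever $\Phi$ is differentiable. Thus, if $t>0$ is not an atom of $\nu$, then
   $K_\alpha'$ has $\alpha\,\nu((t,\infty))+o(\alpha)$ eigenvalues above $t$. Choose non--atoms
   $0<t_0<\dots<t_l$ such that $W_i=\nu((t_i,t_{i+1}])$ satisfy
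   $\sum_iW_i\,r(Bt_i)>I(S)-\epsilon/2$.

   For small $\delta>0$ and large $\alpha$ there are $\lfloor(1-\delta)\alpha W_i\rfloor$ parallel
   channels with gains in $(t_i,t_{i+1}]$. The transmitter can lower these gains to $t_i$ by
   attenuation. On this group use a code for the memoryless Gaussian channel with gain $t_i$ and power
   $(B-1/t_i)_+$, whose capacity is $r(Bt_i)$ \cite{Gallager}. The total energy is at most
   $\alpha\sum_iW_i(B-1/t_i)_+\leq\alpha S$. There are finitely many groups, so (b) follows.

   \emph{Step 5: proof of (c).} We use the argument of Wolfowitz \cite{Wolfowitz}. In the singular
   bases of $HP$ the outputs are $y_k=\sqrt{\lambda_k}\,s_k+n_k$, with $\sum_k|s_k|^2\leq\alpha S$.
   Compare their law with that of independent centered circular Gaussians of variances
   $v_k=\max\{1,B\lambda_k\}$, of which only finitely many differ from one. The log--likelihood ratio is
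   \[
      \ell=\sum_k\bigl(\log v_k+|y_k|^2/v_k-|n_k|^2\bigr).
   \]
   Since $\lambda_k/v_k\leq1/B$, its mean and variance satisfy, uniformly in the code word,
   \begin{align*}
      \sum_k\Bigl(q(B\lambda_k)+\frac{\lambda_k|s_k|^2}{v_k}\Bigr)
      &\leq\alpha\Bigl(\nu_\alpha^\theta(q_B)+\frac SB\Bigr)=\alpha\,(I(S)+o(1)),\\
      \sum_k\Bigl(p(B\lambda_k)^2+\frac{2\lambda_k|s_k|^2}{v_k^2}\Bigr)
      &\leq\alpha\Bigl(\nu_\alpha^\theta(p_B)+\frac{2S}B\Bigr)=\Order(\alpha).
   \end{align*}
   Put $\gamma=\alpha(I(S)+\epsilon/2)$. The decoding sets are disjoint, so a code with $N$ words is
   decoded correctly with average probability at most $\max_s\Pr(\ell>\gamma)+\exp(\gamma)/N$. The
   first term is $\Order(1/\alpha)$ by Chebyshev's inequality, and the second is at most
   $\exp(-\alpha\epsilon/2)$.
\end{proof}

\subsection{The Periodic Case and the Symbol}
For a periodic channel, $\mu_0<\infty$ says that the Kohn--Nirenberg symbol
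\[
   \sigma(x,\omega)=\int k(x,x-z)\,e(-\omega z)\,dz=\sum_m\sigma_m(\omega)\,e(mx)
\]
belongs to $L_2([0,1)\times\Reals)$. For a real function $a$ on the cylinder
$(\Reals/\Integers)\times\Reals$, let $I_a(S)$ be the value \eqref{eq:waterfilling} for the distribution
of the positive values of $a$ under Lebesgue measure. Formula \eqref{eq:symbolformula} asserts that
$I=I_\sigma$.

\begin{mytheorem}
   \label{thm:periodic}
   Let the channel be periodic.
   \begin{enumerate}
   \item[(a)] Let $A(\xi)$ be the matrix $(\sigma_{j-l}(\xi+l))_{j,l\in\Integers}$. Then
      $\nu(f)=\int_0^1\tr f(A(\xi))\,d\xi$ for $f\in\Kink\cup\Smooth$. In particular
      \begin{equation}
         I(S)=\int_0^1\tr r(BA(\xi))\,d\xi,\qquad S=B\int_0^1\tr p(BA(\xi))\,d\xi .
         \label{eq:floquet}
      \end{equation}
   \item[(b)] If $\sigma$ is real, then it does not depend on $x$, and \eqref{eq:floquet} reduces to
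      \eqref{eq:symbolformula}.
   \item[(c)] Suppose that the delay is finite. Let $a$ be any real $C^2$ function on the cylinder which
      tends to zero uniformly as $|\omega|\to\infty$. Suppose that its maximum is positive and is attained
      only at points with nonsingular Hessian. Then $I(S)\neq I_a(S)$ for all sufficiently small $S>0$.
   \end{enumerate}
\end{mytheorem}
Part (a) is the Floquet decomposition, a time--continuous analogue of
\cite{BrandenburgWyner,ShlezingerDabora}. Since $L$ may be unbounded we include a proof, which compares
sections with Fej\'er means as in \cite{Pearl}.
\begin{proof}
   (a) The series $\sum_ne(-n\xi)U^{-n}L_{n0}$ of Hilbert--Schmidt operators on $L_2[0,1)$ converges in
   mean square over $\xi\in[0,1]$. By the periodicity of $k$, its matrix in the basis $e((\xi+l)x)$ has
   the entries $\int_0^1e((l-j)x)\sigma(x,\xi+l)\,dx$. We therefore identify it with $A(\xi)$.

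   The map $Z_\xi g=\alpha^{-1/2}\sum_{0\leq n<\alpha}e(n\xi)U^ng$ is an isometry, and
   $Z_\xi^*K_\alpha Z_\xi$ is the Fej\'er mean $A_\alpha(\xi)$ of the series. In particular $A(\xi)\geq0$
   almost everywhere. The ranges of $Z_{\xi+j/\alpha}$, $0\leq j<\alpha$, are mutually orthogonal. By
   \eqref{eq:variational},
   \[
      \tr(K_\alpha-\lambda)_+\geq\sum_{0\leq j<\alpha}\tr(A_\alpha(\xi+j/\alpha)-\lambda)_+ .
   \]
   Integrate over $\xi$, divide by $\alpha$ and let $\alpha\to\infty$, using \eqref{eq:lipschitz}. We
   get $\Phi(\lambda)\geq\int_0^1\tr(A(\xi)-\lambda)_+\,d\xi$. Both sides are continuous in $\lambda$, and
   both have integral $\mu_0/2$, the right side by Parseval's identity. So they are equal, and (a)
   follows from \eqref{eq:testfunctions}.

   (b) If $\sigma$ is real, then $k(x,x+z)=\overline{k(x,x-z)}$ almost everywhere. Since $k$ is
   Hermitian, the right side equals $k(x-z,x)$. So for almost every $z$ the locally square integrable
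   function $x\mapsto k(x,x+z)$ has the two periods $1$ and $z$. For irrational $z$ it must be constant.
   Hence $\sigma=\sigma(\omega)$, and $A(\xi)$ is diagonal with entries $\sigma(\xi+l)$.

   (c) As an operator on $L_2[0,1)$, $A(\xi)$ is now a trigonometric polynomial. Let $\Lambda>0$ be the
   maximum of its largest eigenvalue, attained at $\xi_0$ with unit eigenvector $g$. The smooth
   function $\langle g,A(\xi)g\rangle$ is maximal at $\xi_0$, so it is at least
   $\Lambda-C(\xi-\xi_0)^2$. By (a), $\nu$ is carried by $(0,\Lambda]$, and
   $\nu([\Lambda-C\delta^2,\Lambda])\geq\delta$ for small $\delta$. Spreading the power evenly over this
   set in \eqref{eq:waterfilling} gives
   \[
      \Lambda S\geq I(S)\geq\delta\log\Bigl(1+\frac{(\Lambda-C\delta^2)S}{\delta}\Bigr)
      \geq\Lambda S-C\delta^2S-\frac{\Lambda^2S^2}{2\delta}.
   \]
   With $\delta=S^{1/3}$ we find
   \begin{equation}
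      I(S)=\Lambda S+\Order(S^{5/3})\qquad(S\to0).
      \label{eq:lowpower}
   \end{equation}

   Let $a_*=\max a$. The set $\{a>a_*-\epsilon\}$ has positive area for each $\epsilon>0$, so the same
   allocation shows $I_a(S)/S\to a_*$. The maximum is attained at finitely many non--degenerate
   points, so this area is $\Order(\epsilon)$ as $\epsilon\to0$. Take $1/b=a_*-\epsilon$ in the minimum
   \eqref{eq:waterfilling} and use $q(x)\leq\frac12(x-1)_+^2$. This gives
   $I_a(S)\leq(a_*-\epsilon)S+C'\epsilon^3$ for small $\epsilon$. With $\epsilon^2=S/(2C')$ we obtain
   \begin{equation}
      I_a(S)\leq a_*S-c\,S^{3/2}
      \label{eq:lowpower:symbol}
   \end{equation}
   for some $c>0$ and all small $S$. If $a_*\neq\Lambda$, then $I$ and $I_a$ have different slopes at
   zero. If $a_*=\Lambda$, then \eqref{eq:lowpower} and \eqref{eq:lowpower:symbol} give $I_a(S)<I(S)$ for
   all small $S$.
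\end{proof}

Part (c) uses no relation between $a$ and $L$, so it applies to every way of defining a real symbol.
Here is an explicit counterexample for the Weyl symbol. Let $Hs=g*(hs)$ with $h(x)=2+\cos2\pi x$, where
$g\geq0$ is smooth, nonzero and supported in $(-\frac14,\frac14)$. The autocorrelation $G$ of $g$ is even,
nonnegative and supported in $|z|<\frac12$. We have $k(x,y)=h(x)G(x-y)h(y)$, so the Weyl symbol of $L$ is
\[
   a(x,\omega)=\int\Bigl[4+4\cos2\pi x\cos\pi z+\tfrac12\cos4\pi x+\tfrac12\cos2\pi z\Bigr]
   G(z)\cos(2\pi\omega z)\,dz .
\]
It is smooth and decays rapidly in $\omega$. The bracket equals $h(x+\frac z2)h(x-\frac z2)>0$, and for
$|z|<\frac12$ it has a unique non--degenerate maximum at $x=0$ modulo one. Hence $a$ is maximal only at
$(0,0)$, where $a_{xx}<0$, $a_{\omega\omega}<0$ and $a_{x\omega}=0$. So the Weyl version of
\eqref{eq:symbolformula} fails for all small $S$, however short the support of $g$ is.

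One can also see why the symbol calculus of \cite{Jung11} does not reach such channels. It needs
$\norm{YP}_1=o(\alpha)$ for certain periodic operators $Y$ which measure the failure of the product rule
for symbols. Passing to one block diagonal does not increase the trace norm. Therefore a periodic $Y$
satisfies $\norm{YP}_1\geq\alpha\norm{\chi_nY\chi_0}_1$ for every $n$, and sublinear growth forces $Y=0$.

\section{Conclusion}
Finite mean energy of the correlation kernel per unit time is enough for a capacity formula and a coding
theorem for periodic, almost periodic and ergodic doubly--dispersive Gaussian channels known at both ends.
Water--filling has to be performed on the density of states, which in general cannot be replaced by the
distribution of the symbol. Under moment conditions on the delay profile, the Szeg\H{o} formula has a second
term and a remainder of optimal order, also for test functions with kinks. These rates concern periodic
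channels and averages over the channel state. For a single realization of a non--periodic channel we have
proved convergence only.

\end{document}
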